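# A short proof of the HDLSS consistency of spherical PCA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Marron stated that, for fixed sample size and growing dimension $d$, the first spherical principal component is consistent for a spike of size $d^\alpha$ when $\alpha>1$ and strongly inconsistent when $\alpha<1$, even if one observation is an arbitrarily large Gaussian outlier. We prove this from two scalar inequalities in the plane spanned by the true and estimated directions. The proof uses no limiting matrix and no perturbation theorem. It covers every case in which the statement is true: consistency with an outlier requires at least three observations. We also treat conventional PCA and the multi-spike model, where some of the published statements need correction.

**Keywords and phrases:** Consistency, elementary proof, outlier, spherical PCA, spike model.

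**Contents:** 1. Introduction. 2. Underlying Gaussian model. 3. Impact of outliers. 4. Multi-spike model. 5. Discussion.

## 1. Introduction

Principal component analysis (PCA) weights each observation by its squared length, so one distant point can determine the result. Spherical PCA (SPCA), proposed by Locantore et al. [1], removes this weighting by rescaling all observations to length one.

For high dimension, low sample size (HDLSS) data with a spike $d^\alpha$, Jung and Marron [2] showed that PCA passes from strong inconsistency to consistency at $\alpha=1$. Shen, Shen and Marron [3] placed this in a more general framework. The main theorem of Zhou and Marron [4, Theorem 3.2] says that SPCA has the same threshold in the presence of an outlier.

The argument in [4] finds the limit of the Gram matrix of the normalized data, diagonalizes it, and returns to $\mathbb R^d$ through the singular value decomposition. For inconsistency it draws on the geometric representation of Hall, Marron and Neeman [5]. We know of no other published proof. The argument also needs repair: its equation (3.2) replaces a factor of order $\sqrt d$ by 1, and obtains a limit of rank one where the true limit has rank two.

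Related bounds with outliers are given by Maunu and Lerman [6, Lemma 3] for SPCA and by Han, Kim and Jung [7] for winsorized PCA. They allow arbitrary outliers and involve the contamination fraction, which does not vanish at fixed sample size.

The contribution of this paper is a proof of the main theorem, Theorem 3.2 below, whose only probabilistic input is the limit of the first coordinate of each normalized observation. **The complete proof consists of Lemma 1, the limit (2.3), and the few lines following Theorem 3.2.** It computes no inner product between observations and uses no independence between them.

The two inequalities of Lemma 1 are of familiar types. The first is the diagonal-entry bound used for PCA in [2, 3]. The second is a residual bound in the spirit of Davis and Kahan [8], which here takes one line to prove.

Our theorems are numbered as in [4], and they correct that paper in three places.

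- Consistency in Theorem 3.2 needs $n\ge3$. For $n=2$ the limiting angle is $45^\circ$.
- In Theorems 3.1 and 4.2, the threshold for conventional PCA is $1+\beta$ rather than $\max(1,\beta)$, where $d^\beta$ is the variance of each outlier coordinate.
- In Theorem 4.3, the outlier becomes the second spherical component and moves the later strong spikes down one place. The published statement is therefore false for two or more strong spikes. Cen, Yan and Cho [9, Remark 2] have already noted, for factor models, that SPCA can fail when anomalies occur together with a dominant factor.

### 1.1. Notation

The data matrix is $A=[X_1,\dots,X_n]$, of size $d\times n$. Throughout, $n$ is fixed, $d\to\infty$, and limits of random quantities are in probability. The coordinate vectors of $\mathbb R^d$ are $\mu_1,\dots,\mu_d$. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. The variables $Z_{ij}$, $i\ge1$, $j\le n$, are independent standard normal and do not depend on $d$.

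### 1.2. Spiked covariance model

An *inlier* is $X_j=\Sigma^{1/2}(Z_{1j},\dots,Z_{dj})^T\sim N(0,\Sigma)$. In Sections 2 and 3,
$$\Sigma=\operatorname{diag}(d^\alpha,1,\dots,1),\qquad \alpha>0,$$
so the leading population eigenvector is $\mu_1$. In the *clean model* all observations are inliers. In the *contaminated model* the last one is replaced by the *outlier*
$$X_n=d^{\beta/2}(Z_{1n},\dots,Z_{dn})^T\sim N(0,d^\beta I_d),\qquad\beta>0.$$

### 1.3. Spherical PCA

As in [4], the center is known to be 0. Put $Y_j=X_j/\|X_j\|$ and $\widetilde A=[Y_1,\dots,Y_n]$. The PCA directions $\widehat\mu_1,\dots,\widehat\mu_n$ are orthonormal eigenvectors of $AA^T$ for its nonzero eigenvalues, in decreasing order. The SPCA directions $\widetilde\mu_1,\dots,\widetilde\mu_n$ are defined in the same way from $\widetilde A\widetilde A^T=\sum_jY_jY_j^T$. Directions beyond the $n$th are not determined by the data.

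### 1.4. Consistency and strong inconsistency

Let $\theta\in[0^\circ,90^\circ]$ be the angle between the lines spanned by a sample direction and its target. Following [2, 4], the direction is

- *consistent* if $\theta\to0^\circ$;
- *strongly inconsistent* if $\theta\to90^\circ$.

Unless another target is named, the target of the $l$th direction is $\mu_l$.

## 2. Underlying Gaussian model

Take any $y_1,\dots,y_n\in\mathbb R^d$. Let $v$ be a unit eigenvector of $S=\sum_jy_jy_j^T$ for its largest eigenvalue $\lambda$. After changing the sign of $v$ if necessary, write
$$v=\mu_1\cos\theta+w\sin\theta,\qquad \theta\in[0^\circ,90^\circ],$$
with $w$ a unit vector orthogonal to $\mu_1$. The coordinates of $y_j$ in this plane are
$$a_j=\langle y_j,\mu_1\rangle,\qquad b_j=\langle y_j,w\rangle,\qquad\text{so that}\quad a_j^2+b_j^2\le\|y_j\|^2 .$$

**Lemma 1.** *With this notation,*
$$\cos^2\theta\;\max_j\|y_j\|^2\le\sum_ja_j^2,\tag{2.1}$$
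$$\sin\theta\;\sum_j(a_j^2-b_j^2)\le\sum_j|a_jb_j|.\tag{2.2}$$

*Proof.* Since $S$ is positive semidefinite, $\sum a_j^2=\mu_1^TS\mu_1\ge\lambda\cos^2\theta$. Also $\lambda\ge\|y_j\|^2$, because $S\succeq y_jy_j^T$. This gives (2.1).

The inner product of $Sv=\lambda v$ with $w$ reads
$$\Big(\lambda-\sum b_j^2\Big)\sin\theta=\cos\theta\sum a_jb_j .$$
Since $\lambda\ge\mu_1^TS\mu_1=\sum a_j^2$, this gives (2.2). ∎

For SPCA we take $y_j=Y_j$. By Markov's inequality $\sum_{i=2}^dZ_{ij}^2=O_p(d)$, and by the law of large numbers its ratio to $d$ tends to 1. Hence every inlier satisfies
$$a_j^2=\frac{d^\alpha Z_{1j}^2}{d^\alpha Z_{1j}^2+\sum_{i=2}^dZ_{ij}^2}\;\longrightarrow\;\begin{cases}1,&\alpha>1,\\0,&\alpha<1.\end{cases}\tag{2.3}$$

**Theorem 2.1.** *In the clean model, for every $n\ge1$,*

- *if $\alpha>1$, then $\widetilde\mu_1$ is consistent;*
- *if $\alpha<1$, then $\widetilde\mu_1$ is strongly inconsistent.*

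*Proof.* If $\alpha>1$, then $a_j^2\to1$ and $b_j^2\le1-a_j^2\to0$, so (2.2) gives $(n+o_p(1))\sin\theta\le o_p(1)$. If $\alpha<1$, then (2.1) gives $\cos^2\theta\le\sum a_j^2\to0$. ∎

## 3. Impact of outliers

The outlier has squared length $d^{1+\beta}(1+o_p(1))$. In conventional PCA the spike must exceed this size.

**Theorem 3.1.** *In the contaminated model with $n\ge2$,*

- *if $\alpha>1+\beta$, then $\widehat\mu_1$ is consistent;*
- *if $\alpha<1+\beta$, then $\widehat\mu_1$ is strongly inconsistent.*

*Proof.* If $\alpha>1+\beta$, take $y_j=d^{-\alpha/2}X_j$. The part of $y_j$ orthogonal to $\mu_1$ has squared length $O_p(d^{1+\beta-\alpha})$, so every $b_j\to0$. Every $a_j$ is $O_p(1)$, and $a_1=Z_{11}\neq0$ almost surely. Thus (2.2) gives $(Z_{11}^2+o_p(1))\sin\theta\le o_p(1)$.

If $\alpha<1+\beta$, take $y_j=X_j$. Then (2.1) gives $\cos^2\theta\le O_p(d^\alpha+d^\beta)/\|X_n\|^2\to0$. ∎

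For SPCA the size of the outlier plays no role. This is the main theorem.

**Theorem 3.2.** *In the contaminated model, for every $\beta$,*

- *if $\alpha>1$ and $n\ge3$, then $\widetilde\mu_1$ is consistent;*
- *if $\alpha<1$, then $\widetilde\mu_1$ is strongly inconsistent, for every $n$.*

*Proof.* Take $y_j=Y_j$. The outlier has $a_n^2=Z_{1n}^2/\sum_{i\le d}Z_{in}^2\to0$ and $b_n^2\le1$.

If $\alpha>1$, then (2.3) gives $a_j^2\to1$, and hence $b_j\to0$, for each $j<n$. So every product $a_jb_j$ tends to 0, including the outlier's, and (2.2) gives
$$\big((n-1)-1+o_p(1)\big)\sin\theta\le o_p(1).$$
As $n\ge3$, it follows that $\theta\to0^\circ$.

If $\alpha<1$, then every $a_j\to0$, and (2.1) gives $\cos^2\theta\le\sum a_j^2\to0$. ∎

The condition $n\ge3$ is not stated in [4], but it is necessary. Let $\alpha>1$. For $n=1$ the sample is the outlier alone, and $\cos\theta=|a_1|\to0$. For $n=2$, change the sign of $Y_2$ if necessary so that $\kappa=\langle Y_1,Y_2\rangle>0$, which is possible almost surely. The nonzero eigenvalues of $S$ are $1\pm\kappa$, with eigenvectors $Y_1\pm Y_2$. Since $\kappa\le|a_2|+(1-a_1^2)^{1/2}\to0$,
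$$\cos\theta=\frac{|a_1+a_2|}{\sqrt{2+2\kappa}}\to\frac1{\sqrt2}.$$

## 4. Multi-spike model

This section is not needed for the main theorem. As in [4, Theorem 4.1], let $n>t$ and
$$\Sigma=\operatorname{diag}(d^{\alpha_1},\dots,d^{\alpha_m},1,\dots,1),\qquad \alpha_1>\dots>\alpha_t>1>\alpha_{t+1}>\dots>\alpha_m>0 .$$
In the contaminated model write $u=Y_n$ for the direction of the outlier. Each fixed coordinate of $u$ is $O_p(d^{-1/2})$.

Two lemmas handle PCA and SPCA together. The first shows that no sample direction finds a weak spike.

**Lemma 2.** *In either model, if $t<l\le m$ and $v$ is any random unit vector in the span of the data, then $\langle v,\mu_l\rangle\to0$.*

*Proof.* Let $C$ be $A$ with the outlier, if present, divided by $d^{\beta/2}$, and write $v=Cx$. The last $d-m$ rows of $C$ form a standard Gaussian matrix $W$, and $W^TW/d\to I_n$. So $\|Wx\|\le1$ implies $\|x\|=O_p(d^{-1/2})$. Row $l$ of $C$ has length $O_p(d^{\alpha_l/2})$, whence $\langle v,\mu_l\rangle=O_p(d^{(\alpha_l-1)/2})$. ∎

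The second lemma sorts the strong directions by size. It adapts the comparison of sample eigenvalues with residual variation used in [2, 3].

Let $B$ have inlier columns $c_jX_j$ and, in the contaminated model, last column $c_nd^{\gamma/2}u$. Here $\gamma$ is a constant, and each weight $c_j>0$ converges to an almost surely positive and finite random variable. The weights may depend on the data. Let $s_1\ge\dots\ge s_n$ be the singular values of $B$, and $v_1,\dots,v_n$ its left singular vectors. Assign the *exponent* $\alpha_l$ to $\mu_l$ for $l\le m$, and the exponent $\gamma$ to $u$ if there is an outlier.

**Lemma 3.** *Let $\rho>1$ differ from all the exponents, and let $f_1,\dots,f_r$ be the vectors whose exponent exceeds $\rho$. Then*
$$\sum_{i\le r}v_iv_i^T=\sum_{i\le r}f_if_i^T+o_p(1).\tag{4.1}$$
*In particular, if the exponent of $f$ exceeds 1, is not tied, and is the $i$th largest counting multiplicity, then $v_i$ is consistent for $f$.*

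*Proof.* Assume $r\ge1$ and put $h=d^{\rho/2}$. The $f_i$ are $\mu_1,\dots,\mu_k$ for some $k\le t<n$, possibly together with $u$. They are asymptotically orthonormal, so the orthogonal projection $P$ onto their span equals $\sum f_if_i^T+o_p(1)$.

The last $d-k$ coordinates of an inlier have length $o_p(h)$. The outlier column either lies in the range of $P$ or has length $o_p(h)$. Hence
$$\|(I-P)B\|=o_p(h).\tag{4.2}$$

We next show that $1/s_r=O_p(1/h)$. Put $D=\operatorname{diag}(d^{\alpha_l/2})_{l\le k}$, so that $\|D^{-1}\|\le1/h$. The matrix $G=(Z_{lj})_{l,j\le k}$ is almost surely invertible and does not depend on $d$.

- If $r=k$, let $M=DG\operatorname{diag}(c_1,\dots,c_k)$ be the top left $k\times k$ block of $B$.
- If $r=k+1$, let $u'$ be $u$ with its first $m$ coordinates set to zero. Let $M$ consist of columns $1,\dots,k,n$ of $[\mu_1,\dots,\mu_k,u']^TB$. Then
$$M=\begin{pmatrix}D&0\\0&h\end{pmatrix}\begin{pmatrix}G&\xi\\\eta^T&\|u'\|^2\end{pmatrix}\operatorname{diag}\big(c_1,\dots,c_k,\;c_nd^{\gamma/2}/h\big),$$
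where $\xi_l=hd^{-\alpha_l/2}\langle u,\mu_l\rangle\to0$ and $\eta_j=\langle u',X_j\rangle/h=O_p(\sqrt d/h)\to0$. The middle factor tends to $\operatorname{diag}(G,1)$, and $d^{\gamma/2}/h\ge1$.

In both cases $\|M^{-1}\|=O_p(1/h)$. The $r\times r$ matrix $M$ is obtained by multiplying $B$ on each side by a matrix of norm at most 1, which cannot increase singular values. So $1/s_r\le\|M^{-1}\|=O_p(1/h)$.

For $i\le r$, the vector $s_iv_i$ is the image of a unit vector under $B$. By (4.2),
$$\|(I-P)v_i\|\le\|(I-P)B\|/s_r\to0 .$$
Therefore $\|\sum_{i\le r}v_iv_i^T-P\|_F^2=2\sum_{i\le r}\|(I-P)v_i\|^2\to0$, which proves (4.1). For the last assertion, apply (4.1) with $\rho$ just below and just above the exponent of $f$, and subtract. ∎

Without an outlier, SPCA recovers the strong spikes in order.

**Theorem 4.1.** *In the clean model,*

- *$\widetilde\mu_l$ is consistent for $l\le t$;*
- *$\widetilde\mu_l$ is strongly inconsistent for $t<l\le\min(m,n)$.*

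*Proof.* If $t\ge1$, apply Lemma 3 to $B=d^{\alpha_1/2}\widetilde A$, whose weights are $c_j=d^{\alpha_1/2}/\|X_j\|\to1/|Z_{1j}|$. The second assertion follows from Lemma 2. ∎

In conventional PCA the outlier acts as an extra spike of exponent $1+\beta$.

**Theorem 4.2.** *In the contaminated model, for $l\le\min(m,n)$,*

- *if $\alpha_l>1+\beta$, then $\widehat\mu_l$ is consistent;*
- *if $\alpha_l<1+\beta$, then $\widehat\mu_l$ is strongly inconsistent.*

*Proof.* Apply Lemma 3 to $B=A$, with $\gamma=1+\beta$ and all $c_j\to1$. This gives the first assertion. If $1<\alpha_l<1+\beta$, it shows that $\widehat\mu_{l+1}$ is consistent for $\mu_l$, so the orthogonal direction $\widehat\mu_l$ is strongly inconsistent. If $\alpha_l<1$, use Lemma 2. ∎

In SPCA the outlier acts as an extra spike of exponent $\alpha_1$, whatever $\beta$ is.

**Theorem 4.3.** *In the contaminated model, for every $\beta$,*

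- *if $t\ge1$ and $n\ge3$, then $\widetilde\mu_1$ is consistent for $\mu_1$ and $\widetilde\mu_2$ is consistent for $u$;*
- *for $2\le l\le t$, $\widetilde\mu_{l+1}$ is consistent for $\mu_l$, and so $\widetilde\mu_l$ is strongly inconsistent;*
- *for $t<l\le\min(m,n)$, $\widetilde\mu_l$ is strongly inconsistent.*

*Proof.* If $t\ge1$, each inlier still has $\langle Y_j,\mu_1\rangle^2\to1$, so the proof of Theorem 3.2 shows that $\widetilde\mu_1$ is consistent. Apply Lemma 3 to $B=d^{\alpha_1/2}\widetilde A$, with the inlier weights of Theorem 4.1, $c_n=1$ and $\gamma=\alpha_1$. Taking $\rho$ just below $\alpha_1$ gives
$$\widetilde\mu_1\widetilde\mu_1^T+\widetilde\mu_2\widetilde\mu_2^T=\mu_1\mu_1^T+uu^T+o_p(1),$$
so $\widetilde\mu_2$ is consistent for $u$. For $2\le l\le t$, the exponent $\alpha_l$ is untied and is the $(l+1)$th largest, which gives the second assertion. The third follows from Lemma 2. ∎

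## 5. Discussion

Inequality (2.2) explains the robustness of the first spherical component as a count. In the limit each inlier adds 1 to the coefficient of $\sin\theta$, and each outlier subtracts at most 1. Neither adds to the right side. The same proof therefore gives consistency for any joint distribution in which a strict majority of the observations satisfy $\langle Y_j,\mu_1\rangle^2\to1$ and the rest satisfy $\langle Y_j,\mu_1\rangle\to0$.

The proof also gives a rate. In the consistent case of Theorem 3.2, we have $b_j=O_p(d^{(1-\alpha)/2})$ for $j<n$ and $a_n=O_p(d^{-1/2})$. Hence
$$\sin\theta=O_p\big(d^{(1-\alpha)/2}+d^{-1/2}\big).$$

Like [4], we have not treated an estimated center or the behavior of SPCA at the boundary $\alpha=1$.
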